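# Consider Your Own Alternatives: The Sample Complexity of Multi-Group Disqualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rothblum and Yona call a predictor *disqualified* if some alternative reduces its disparity at a small enough cost in accuracy. They propose imposing this test on many overlapping groups at once, at an exchange rate that the Bayes predictor always meets. How much data does a learner need to pass it? We answer this for the collection of all groups, and show that the answer depends on which alternatives may be put forward. Let the benchmark class have $e^d$ predictors and let $\alpha$ be the tolerance. Against the benchmark, $\Theta(d/\alpha^2)$ samples are necessary and sufficient. If a retrained copy of the learner is also an alternative, the answer is $\Theta(d/\alpha^3)$. If every predictor that the learner can output is an alternative, it is $\tilde\Theta(d/\alpha^4)$, even when alternatives must be at least as accurate. The learners use no demographic data. The last bound rests on a structural theorem: in the worst case, enlarging a class until it contains its own undisqualified predictors makes it essentially as large as its convex hull.

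## 1 Introduction

Disparate impact doctrine asks whether a decision-maker could have met its goals in a less discriminatory way. Rothblum and Yona [RY21] turned this question into a criterion for supervised learning. An alternative $h'$ *$\gamma$-disqualifies* a predictor $h$ if it reduces the imbalance of $h$ by more than its loss in accuracy is worth, at exchange rate $\gamma$. For the squared loss, they choose units in which the Bayes predictor is never 1-disqualified. This holds for any two groups, so they suggest requiring 1-fairness for rich collections of groups simultaneously.

A learner does not have the Bayes predictor, and often does not know who belongs to which group. Can it meet this requirement anyway?

A small example shows the difficulty. Suppose that two independent binary features are equally predictive, and that the model $g_i$ uses only feature $i$. Then $g_1$ has a disparity between the groups defined by the first feature, which the equally accurate $g_2$ removes. In the same way, $g_1$ disqualifies $g_2$. The learner can escape by deploying their average, which is more accurate than both by enough that neither can 1-disqualify it. But once the learner uses averages, a challenger can reasonably ask to use them too.

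**Three sets of alternatives.** We therefore consider three challengers. The first may propose any model in a benchmark class $\mathcal H$. The second may also rerun the learner on fresh data. The third may propose any model in $\mathcal H$ and any model that the learner is capable of producing. Each chooses the groups after seeing the predictors.

### 1.1 Related work

**Less discriminatory alternatives.** The algorithm and generalization bounds of [RY21] concern one known pair of groups. Black et al. [BKK+24] argue from model multiplicity that firms have a duty to search for alternatives, and Laufer et al. [LRB24] study the limits of such a search. Hays et al. [HLBR25] give a rule for when to stop retraining, for a fixed measure of disparity. Our guarantees cover all pairs of groups at once.

**Disqualification vs. aggregation.** With $d=\log|\mathcal H|$, excess squared loss $\alpha^2$ costs about $d/\alpha^2$ samples relative to $\mathcal H$, and about $d/\alpha^4$ relative to its convex hull $\Delta(\mathcal H)$ [Tsy03]. Learning over $\Delta(\mathcal H)$ gives approximate 1-fairness at the higher cost. The geometric inequality behind the star algorithm [Aud07, LRS15] corresponds to a constant $\gamma$ larger than 1. To reach $\gamma=1$ at the lower cost we use second-order expert algorithms [GSvE14, KvE15, Win17]. That technique is not new, and our main technical work is in the lower bounds.

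**Multiplicity and convexity.** Motzkin's theorem says that a subset of $\mathbb R^m$ with unique nearest points is convex. Lee, Bartlett and Williamson [LBW98] linked nonconvexity to slow proper learning. With bounded labels, unique optima no longer force convexity, so a much smaller class than $\Delta(\mathcal H)$ might conceivably contain $\mathcal H$ and have no harmful ties. Theorem 3 rules this out.

### 1.2 Our contributions

Let $n_{\rm bench}$, $n_{\rm rerun}$ and $n_{\rm range}$ be the worst-case sample complexities against the three challengers, as defined in Section 2.

**Main Theorem.** *There are absolute constants $\alpha_0,C_0>0$ such that for $\alpha\le\alpha_0$, $d\ge C_0\log(1/\alpha)$ and $\gamma=1$,*
$$n_{\rm bench}=\Theta\Big(\frac d{\alpha^2}\Big),\qquad n_{\rm rerun}=\Theta\Big(\frac d{\alpha^3}\Big),\qquad \Omega\Big(\frac d{\alpha^4\log^8(1/\alpha)}\Big)\le n_{\rm range}\le O\Big(\frac d{\alpha^4}\Big).$$
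*The bounds on $n_{\rm bench}$ and $n_{\rm range}$ hold for every $\gamma\in[1,\infty]$.*

The theorem has three messages.

1. **Fairness for every group costs no more than accuracy.** A learner with no group information can be approximately 1-fair against $\mathcal H$ for all groups, using the number of samples already needed for excess loss $\alpha^2$. Below $\gamma=1$, two pairs of groups can force a constant predictor.

2. **One retraining changes the exponent.** This holds for every learner, and bagging attains the optimal cost.

3. **There is no cheap way to close a benchmark.** A learner that must withstand everything it could have produced essentially pays for the convex hull, whatever class it draws its outputs from.

**Organization.** Section 2 gives the definitions, Section 3 the learners, and Sections 4 and 5 the lower bounds. Section 6 discusses scope and further related work. The proofs are in the appendix.

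## 2 Multi-group disqualification

**Setup.** Let $P$ be a distribution on $\mathcal X\times\{0,1\}$. A predictor is a function $h:\mathcal X\to[0,1]$, with loss $\ell(h)=\mathbb E(h(x)-y)^2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$, and $a_+=\max\{a,0\}$.

**Groups and imbalance.** Group membership may depend on the features, the label, and attributes that were never recorded. A *group* is therefore a function $S:\mathcal X\times\{0,1\}\to[0,1]$ giving the probability of membership, with mass $\mathbb ES>0$. For two groups, put
$$\mathrm{Imb}(h)=\frac{\mathbb E[Th]}{\mathbb ET}-\frac{\mathbb E[Sh]}{\mathbb ES},\qquad \eta=\min\{\mathbb ES,\mathbb ET\},\qquad f_\gamma(a)=\sqrt{2\gamma a/\eta}.$$
For groups supported on $y=1$, these are the imbalance and scaling function of [RY21]. Other groups give balance for the negative class and demographic parity. We set $f_\infty(0)=0$ and $f_\infty(a)=\infty$ for $a>0$.

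**Definition 1 (Slack).** $\mathrm{slack}_\gamma(h,h')$ is the least $\alpha\ge0$ such that, for all groups $S,T$ with $\mathrm{Imb}(h)>0$,
$$\mathrm{Imb}(h)-\mathrm{Imb}(h')\le f_\gamma\big((\ell(h')-\ell(h))_+\big)+\alpha\sqrt{2/\eta}.$$

Zero slack means that $h'$ does not $\gamma$-disqualify $h$ for any pair of groups. The additive term has the order of the error in measuring the imbalance from $1/\alpha^2$ samples. There is no tolerance in the comparison of losses. Slack is nonincreasing in $\gamma$. Since $\|T/\mathbb ET-S/\mathbb ES\|^2\le2/\eta$, Cauchy–Schwarz gives
$$\mathrm{slack}_1(h,h')\le\Big(\|h-h'\|-\sqrt{(\ell(h')-\ell(h))_+}\Big)_+\le1.\tag{1}$$

**Definition 2 (Fair learner).** A possibly randomized learner maps $n$ samples to a predictor $\hat h$. It is *$(\alpha,\gamma)$-fair against $\mathcal A$* if, for every $P$,
$$\mathbb E\sup_{h'\in\mathcal A}\mathrm{slack}_\gamma(\hat h,h')\le\alpha\qquad\text{and}\qquad\mathbb E\Big(\ell(\hat h)-\min_{g\in\mathcal H}\ell(g)\Big)_+\le\alpha.$$

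The second condition excludes the trivial solution of always predicting a constant. The three challengers correspond to the following sets.

- $\mathcal A_{\rm bench}$ is $\mathcal H$.
- $\mathcal A_{\rm rerun}$ is $\mathcal H\cup\{\hat h'\}$, where $\hat h'$ is an independent run on $n$ fresh samples.
- $\mathcal A_{\rm range}$ is $\mathcal H$ together with the pointwise closure of the learner's set of possible outputs.

In each case, the sample complexity is the least $n$ for which every $\mathcal H$ with $\log|\mathcal H|\le d$ has a fair learner.

**Why $\gamma=1$?** With two groups, lowering $\gamma$ below 1 trades accuracy for balance. With overlapping groups the requirement can collapse at once.

**Proposition 1.** *There are a distribution with a nonconstant Bayes predictor, a convex benchmark and two pairs of groups with the following property. For every $\gamma<1$, every predictor that is more accurate than the best constant is $\gamma$-disqualified on one of the two pairs.*

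See Appendix B for the proof.

## 3 Learning without knowing the groups

**Theorem 1.** *Let $\log|\mathcal H|\le d$, $\alpha\in(0,1/2]$ and $D=d+\log(1/\alpha)$. There are learners with outputs in $\Delta(\mathcal H)$ that are $(\alpha,1)$-fair*

1. *against $\mathcal A_{\rm bench}$, using $O(D/\alpha^2)$ samples;*
2. *against $\mathcal A_{\rm rerun}$, using $O(D/\alpha^3)$ samples;*
3. *against $\mathcal A_{\rm range}$, using $O(D/\alpha^4)$ samples.*

*All three satisfy the accuracy condition with $\alpha^2$ in place of $\alpha$.*

See Appendix B for the proof. The Bayes predictor is 1-fair because its residual is orthogonal to every change of prediction. It is enough for the residual of $h$ to have correlation $O(\alpha\|g-h\|+\alpha^2)$ with $g-h$, for each $g\in\mathcal H$. This condition mentions no groups. It also places $h$ within $O(\sqrt\alpha)$ of the best predictor in $\Delta(\mathcal H)$. Averaging $1/\alpha$ runs, as in bagging [Bre96], therefore brings independent outputs within $O(\alpha)$ of each other.

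## 4 The cost of retraining

From here on we assume $\alpha\le\alpha_0$ and $d\ge C_0\log(1/\alpha)$.

**Theorem 2.** *For every $\gamma\in[1,\infty]$, $n_{\rm bench}=\Omega(d/\alpha^2)$. For $\gamma=1$, $n_{\rm rerun}=\Omega(d/\alpha^3)$.*

See Appendix C for the proof. The second bound comes from a conflict between the two kinds of alternatives. A benchmark of $e^d$ models can force a 1-fair learner to track about $d/\alpha$ separate parameters of the distribution. Tracking them makes the output respond to sampling noise in each one. If two runs differ noticeably, the more accurate run disqualifies the other.

## 5 The cost of closing the benchmark

Call a compact class $\mathcal H'\supseteq\mathcal H$ on a finite domain *$\alpha$-self-sufficient* if, for every $P$, some $h\in\mathcal H'$ satisfies
$$\ell(h)\le\min_{\mathcal H}\ell+\alpha\qquad\text{and}\qquad\mathrm{slack}_\infty(h,h')\le\alpha\ \text{ for all }h'\in\mathcal H'.$$
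Here an alternative counts only if it is at least as accurate. The convex hull is 0-self-sufficient, and by Maurey's sampling argument it is covered by $\exp(O(d/\alpha^2))$ balls of radius $\alpha$ in $L_2$. In general, no other enlargement is substantially smaller.

**Theorem 3.** *There are a class $\mathcal H$ with $\log|\mathcal H|\le d$ and a distribution $U$ on its domain such that covering any $4\alpha$-self-sufficient $\mathcal H'\supseteq\mathcal H$ by balls of radius $\alpha$ in $L_2(U)$ requires*
$$\exp\Big(\Omega\Big(\frac d{\alpha^2\log^5(1/\alpha)}\Big)\Big)$$
*balls.*

**Theorem 4.** *For every $\gamma\in[1,\infty]$, $n_{\rm range}=\Omega\big(d/(\alpha^4\log^8(1/\alpha))\big)$.*

See Appendix D for the proofs. Given $g,g'\in\mathcal H'$, we use the minimax theorem to find a mixture of models that are all optimal for one distribution, and whose mean is within about $(g-g')^2$ of the midpoint of $g$ and $g'$. Self-sufficiency forces these tied models to be nearly equal, up to an affine rescaling. So $\mathcal H'$ contains an approximate midpoint.

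We apply this along a binary tree with about $1/\alpha^2$ leaves. The errors made near the leaves are far larger than the final signal. However, their common part only moves a center, and the remainder averages out at the same rate as the signal. Thus $\mathcal H'$ contains an approximate translate of a large portion of $\Delta(\mathcal H)$.

## 6 Discussion

**Interpretation.** A regulator who adopts disqualification must specify the admissible alternatives. Against a published benchmark, a firm can answer claims from all groups without collecting protected attributes. Admitting everything that the firm's own pipeline could produce squares the dependence on $1/\alpha$.

**Scope.** The lower bounds are for worst-case benchmarks. They use selection-rate disparities, groups chosen after the fact, and the directional comparison of [RY21], under which an alternative may reverse a disparity. Theorem 2 needs only groups of constant mass, while Theorems 3 and 4 also use small groups. Our learners run in time linear in $|\mathcal H|$. We do not address oracle efficiency, or the value of $n_{\rm rerun}$ for $\gamma>1$.

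**Additional related work.** Fairness for rich collections of groups originates in [HKRR18, KNRW18]. Pythagorean inequalities for learned predictors appear in [GHK+23]. Agreement between independent runs is studied for regression in [EGH+26], and for classification with shared randomness in [HIY25]. Theorem 2 concerns the cost of such agreement when it is combined with 1-fairness.

## A Additional notation and tools

The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural unless marked otherwise.

**Fano's inequality.** Let $I$ be uniform on a finite set $F$, and draw $n$ samples from $P_I$. Suppose a procedure outputs a list of at most $B$ indices that contains $I$ with probability at least $1/2$. Then, for every distribution $Q$,
$$n\max_I\mathrm{KL}(P_I\|Q)\ge\tfrac12\log(|F|/B)-\log2.\tag{2}$$
We combine this with $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.

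**Reference points.** Each hard instance has a finite domain with two special points, $\mathsf{lo}$ and $\mathsf{hi}$. Write $\mathrm{gap}(h)=h(\mathsf{hi})-h(\mathsf{lo})$. These points let the challenger choose the direction of an imbalance.

**Lemma 1.** *Suppose both reference points have mass at least $1/8$, $\mathrm{gap}(h)\ge1/3$, $\ell(p)\le\ell(h)$ and $\mathrm{slack}_\infty(h,p)\le a$. Let $\varphi_p:\mathbb R\to\mathbb R$ be the affine map for which $\varphi_p(h)$ agrees with $p$ at both reference points. Then*
$$\mathbb E|p-\varphi_p(h)|\le Ca,\qquad\text{and if }0<a\le1/2,\qquad\|p-\varphi_p(h)\|\le Ca\sqrt{\log(1/a)}.$$

*Proof.* Let $e=p-\varphi_p(h)$. It vanishes at the reference points and satisfies $|e|\le4$. Take a set $B$ of other points, with mass $m>0$. Let $\sigma$ be the restriction of the marginal to $B$, minus point masses $\lambda_0$ at $\mathsf{lo}$ and $\lambda_1$ at $\mathsf{hi}$, chosen so that $\int d\sigma=\int h\,d\sigma=0$. Then $|\lambda_0|,|\lambda_1|\le3m$, and $\int p\,d\sigma=\mathbb E[e\mathbf 1_B]$.

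The positive and negative parts of $\sigma$ have densities at most 24. Dividing these densities by 25 gives two groups of equal mass $\eta\le7m/25$, for which $\mathrm{Imb}(h)=0$. Name them $S,T$ so that
$$\mathrm{Imb}(p)=-|\mathbb E[e\mathbf 1_B]|/(25\eta).$$
Adding an arbitrarily small mass at $\mathsf{hi}$ to $T$, and the same mass at $\mathsf{lo}$ to $S$, makes $\mathrm{Imb}(h)$ positive. In the limit, Definition 1 gives
$$|\mathbb E[e\mathbf 1_B]|\le25a\sqrt{2\eta}\le Ca\sqrt m.$$
Taking $B=\{e>0\}$ and $B=\{e<0\}$ proves the first bound. Taking $B=\{\pm e>u\}$ gives $P(|e|>u)\le Ca^2/u^2$. Integrating this tail bound against $2u\,du$ over $a\le u\le4$ proves the second. ∎

The first bound needs only groups of constant mass: add the constant $1/50$ to both membership functions.

## B Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $x$ be uniform on $\{\pm1\}^2$ and let $\mathbb E[y\mid x]=\frac12+b(x_1+x_2)$, with $b=1/10$. The benchmark consists of the functions $\frac12+a_1x_1+a_2x_2$ with $|a-(b,b)|\le2b$. Pair $i$ consists of the groups $\{x_i=1\}$ and $\{x_i=-1\}$.

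Suppose $h$ beats the best constant and is not disqualified. Put $a_i=\mathbb E[hx_i]$ and $v=(b,b)-a$. The loss of $h$ exceeds the Bayes loss by at least $|v|^2$, so $|v|<\sqrt2\,b$. Hence some $a_i$ is nonzero. Let $\sigma$ be its sign.

The benchmark model with coefficients $(b,b)-\sigma|v|e_i$ is at least as accurate as $h$, and it reduces the imbalance on pair $i$ by $2(|v|-\sigma v_i)$. So $v$ must be a multiple of $e_i$. The other coefficient of $h$ then equals $b\neq0$, and the same argument for the other pair gives $v=0$.

Now the model with coefficients $(0,b)$ reduces the first imbalance by $2b$ and adds at most $b^2$ to the loss. Since $f_\gamma(b^2)=2b\sqrt\gamma<2b$, it disqualifies $h$. ∎

Theorem 1 rests on the next lemma. Its algorithm is the product-weights rule with several learning rates [KvE15].

**Lemma 2.** *For $\beta\in(0,1/2]$, some learner uses $O((d+\log(1/\beta))/\beta^2)$ samples and outputs $h\in\Delta(\mathcal H)$ such that, with probability at least $1-\beta^3$,*
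$$\langle y-h,g-h\rangle\le5\beta(\|g-h\|+\beta)\quad\text{for all }g\in\mathcal H.\tag{3}$$

*Proof.* Let $\lambda$ range over $2^{-1},\dots,2^{-m}$, where $m=\lceil\log_2(8/\beta)\rceil$. Start from $W_0(g,\lambda)=1$, and for $t=1,\dots,n$ define
$$h_t=\frac{\sum_{g,\lambda}\lambda W_{t-1}(g,\lambda)\,g}{\sum_{g,\lambda}\lambda W_{t-1}(g,\lambda)},\qquad W_t(g,\lambda)=W_{t-1}(g,\lambda)(1+\lambda X_t(g)),$$
where $X_t(g)=(y_t-h_t(x_t))(g(x_t)-h_t(x_t))$. By the choice of $h_t$, the total weight never changes. So $W_n(g,\lambda)\le m|\mathcal H|$.

For $|u|\le1/2$ we have $1/(1+u)\le1-u+2u^2$. Therefore
$$\frac1{W_t(g,\lambda)}\exp\sum_{i\le t}\Big(\lambda\langle y-h_i,g-h_i\rangle-2\lambda^2\|g-h_i\|^2\Big)$$
is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\beta^3$ the sum at time $n$ is at most $L=2\log(m|\mathcal H|/\beta^3)$, for all $g$ and $\lambda$.

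Take $n=\lceil L/\beta^2\rceil$ and output $h=\frac1n\sum_th_t$. Put $V=\frac1n\sum_t\|h_t-h\|^2$ and $r=\|g-h\|$. Dividing the bound by $\lambda n$ gives
$$\langle y-h,g-h\rangle+V-2\lambda(r^2+V)\le\beta^2/\lambda.$$
Since $\lambda\le1/2$, we may drop the terms in $V$. Choosing $\lambda$ between $\beta/(4(r+\beta))$ and $\beta/(2(r+\beta))$ proves (3). ∎

*Proof of Theorem 1.* Set $\beta=\alpha/20$. We use the identity
$$\ell(g)-\ell(h)=\|g-h\|^2-2\langle y-h,g-h\rangle.$$

*Part 1.* Inequality (3) implies
$$\ell(h)+(\|g-h\|-5\beta)_+^2\le\ell(g)+35\beta^2\quad\text{for all }g\in\mathcal H.\tag{4}$$
So the excess loss is at most $35\beta^2$, and by (1) the slack is at most $11\beta$. The failure event adds at most $\beta^3$ to each expectation.

*Part 2.* Let $h^\circ$ minimize $\ell$ over $\Delta(\mathcal H)$, so that $\langle y-h^\circ,h-h^\circ\rangle\le0$. The left side of (3) is affine in $g$, so (3) gives $\langle y-h,h^\circ-h\rangle\le10\beta$. Adding the two inequalities yields $\|h-h^\circ\|^2\le10\beta$. Including the failure event, $\mathbb E\|h-h^\circ\|^2\le11\beta$.

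Let $\hat h$ be the average of $\lceil1/\beta\rceil$ independent runs. Then $\mathbb E\|\hat h-\hat h'\|^2\le22\beta^2$, so the expected slack against $\hat h'$ is at most $5\beta$. Condition (4) is convex in $h$, so $\hat h$ satisfies it with probability at least $1-2\beta^2$. The total expected slack is at most $16\beta+2\beta^2\le\alpha$, and the expected excess loss is at most $37\beta^2\le\alpha^2$.

*Part 3.* Apply Lemma 2 with $\beta^2$ in place of $\beta$. On its success event, $\langle y-h,g-h\rangle\le10\beta^2$ for every $g\in\Delta(\mathcal H)$. Hence $\|g-h\|^2\le\ell(g)-\ell(h)+20\beta^2$ for all such $g$. The excess loss is at most $20\beta^2$, and the slack against $\Delta(\mathcal H)\supseteq\mathcal A_{\rm range}$ is at most $5\beta$. ∎

## C Proof of Theorem 2

The domain is $([m]\times\{\pm1\})\cup\{\mathsf{lo},\mathsf{hi}\}$. Each reference point has mass $1/4$, and the remaining mass is uniform. For $u\in[-\frac12,\frac12]^m$, define
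$$g_u(j,\sigma)=\tfrac12+\sigma u_j,\qquad g_u(\mathsf{lo})=0,\qquad g_u(\mathsf{hi})=1.$$
The benchmark is $\{g_{r\psi}:\psi\in\Psi\}$, for some $\Psi\subseteq\{\pm1\}^m$ and $r\le1/12$. The Bayes predictor is $g_u$ for some $u\in[-r,r]^m$. On $\mathbb R^m$ we use the normalized quantities $u\cdot v=\frac1m\sum u_jv_j$, $|u|_2^2=u\cdot u$ and $|u|_1=\frac1m\sum|u_j|$.

Call $h$ *good* if $\mathrm{gap}(h)\ge1/2$. Any other predictor has loss at least $1/32$ above the Bayes loss, whereas benchmark models are within $2r^2\le1/64$ of it. So the output of a fair learner is good with probability at least $1-64\alpha$. For good $h$, define
$$z_j(h)=\frac{h(j,1)-h(j,-1)}{2\,\mathrm{gap}(h)}\in[-1,1],$$
and otherwise put $z(h)=0$. This ratio is unchanged by affine rescaling of $h$. So Lemma 1 gives, for good $h,p$ with $\ell(p)\le\ell(h)$,
$$|z(h)-z(p)|_1\le C\,\mathrm{slack}_\infty(h,p).\tag{5}$$

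### C.1 The benchmark alone

Take $m=\lfloor d\rfloor$, and let $r$ be a large constant times $\alpha$. By the Gilbert–Varshamov bound, there is a set $\Psi$ of at least $e^{m/8}$ sign vectors, any two of which differ in at least $m/4$ coordinates. Let $u=r\psi$, with $\psi$ uniform in $\Psi$.

The Bayes predictor is then an alternative. By (5) and Markov's inequality, $|z(\hat h)-r\psi|_1\le C\alpha<r/4$ with probability at least $1/2$, and this identifies $\psi$. Each sample has divergence at most $4r^2$ from the distribution with Bayes predictor $g_0$. So (2) gives $n=\Omega(d/\alpha^2)$.

### C.2 The benchmark and a rerun

Now let $r$ be a small absolute constant. In this subsection, $c$ and $C$ do not depend on $r$, and $\alpha$ is small in terms of $r$. Put
$$k=\lfloor r^3/\alpha\rfloor,\qquad\delta=r/\sqrt k,\qquad m=bk,$$
where $b=\lfloor c_1d\rfloor$ for a small absolute constant $c_1$.

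**The benchmark.** We claim that some $\Psi$ with $\log|\Psi|\le d$ satisfies
$$\max_{\psi\in\Psi}\psi\cdot e\ge|e|_1/\sqrt{2k}\quad\text{for every }e\in\mathbb R^m.\tag{6}$$
Split the coordinates into $b$ blocks of size $k$, and draw $\psi$ uniformly from $\{\pm1\}^m$. In each block, Paley–Zygmund and symmetry give
$$\sum\psi_je_j\ge\Big(\tfrac12\sum e_j^2\Big)^{1/2}\ge\sum|e_j|/\sqrt{2k}$$
with probability at least $1/24$. So for each $e$, the halfspace of suitable $\psi$ has probability at least $\epsilon=24^{-b}$.

Halfspaces have VC dimension at most $m+1$. By the $\epsilon$-net theorem [HW87], some set $\Psi$ of $O((m/\epsilon)\log(1/\epsilon))$ sign vectors meets every halfspace of probability at least $\epsilon$. It has $\log|\Psi|\le C(b+\log k)\le d$.

**The prior.** Let $G$ be a standard Gaussian vector in $\mathbb R^m$. Set $u_j=u_j(G)=r(2\Phi(\delta G_j)-1)$, where $\Phi$ is the normal distribution function. The coordinates are independent and symmetric, and $|u_j|\le r\delta|G_j|$. With $B=\max_{\psi\in\Psi}|\psi\cdot u|$, it follows that
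$$\mathbb E|u|_2^2\le r^2\delta^2,\qquad\mathbb EB\le r\delta\sqrt{2\log(2|\Psi|)/m}\le Cr\delta/\sqrt k.\tag{7}$$
Fix a learner that is $(\alpha,1)$-fair against $\mathcal A_{\rm rerun}$, and write $z=z(\hat h)$.

**Step 1: the learner tracks $u$.** Suppose $\hat h$ is good, and let $a$ be its largest slack against $\mathcal H$. Fix $\psi\in\Psi$ and $\theta\in\mathbb R$.

Let $T$ have membership $1/(1+|\theta|)$ on the points $(j,-\psi_j)$, and membership $|\theta|/(1+|\theta|)$ on one reference point: $\mathsf{hi}$ if $\theta\ge0$, and $\mathsf{lo}$ otherwise. Define $S$ in the same way from the points $(j,\psi_j)$ and the other reference point. Both groups have mass $1/4$, and
$$\mathrm{Imb}(\hat h)=\mathrm{gap}(\hat h)\,\frac{\theta-2\psi\cdot z}{1+|\theta|},\qquad\mathrm{Imb}(g_{r\psi})=\frac{\theta-2r}{1+|\theta|}.$$
Also $\ell(g_{r\psi})-\ell(\hat h)\le\frac12|r\psi-u|_2^2$. Let $\theta$ decrease to $2\psi\cdot z$, and write $q(\tau)=(r-\tau)/(1+2|\tau|)$. Definition 1 and the inequality $w\le(r^2+w^2)/(2r)$ give
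$$q(\psi\cdot z)\le|r\psi-u|_2+\sqrt2a\le r-\psi\cdot u+\frac{|u|_2^2}{2r}+\sqrt2a.\tag{8}$$

Put $\xi=|u-z|_1/\sqrt{2k}$, which is at most $1/\sqrt k\le r$. By (6), we can choose $\psi$ with $\psi\cdot z\le\tau$, where $\tau=\psi\cdot u-\xi$. The function $q$ is decreasing and $-2r\le\tau\le r$, so
$$q(\psi\cdot z)\ge q(\tau)\ge r-\tau-6r|\tau|\ge r-\psi\cdot u+\xi-6r(B+\xi).$$
Together with (8), this yields $\xi\le12rB+|u|_2^2/r+3a$. Take expectations, using (7) and the bound $64\alpha$ on the probability that $\hat h$ is not good. We get $\mathbb E\xi\le Cr^3/k+C\alpha\le Cr^3/k$, and therefore
$$\mathbb E|z-u|_1\le Cr^2\delta.\tag{9}$$

**Step 2: the learner is stable.** Of two independent runs, one is at least as accurate as the other. By (5), symmetry and the same bound $64\alpha$, we have $\mathbb E|z(\hat h)-z(\hat h')|_1\le C\alpha$. Let $\mu(G)=\mathbb E[z\mid G]$. By Jensen's inequality and (9),
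$$\mathbb E|z-\mu(G)|_1\le C\alpha,\qquad\mathbb E|\mu(G)-u(G)|_1\le Cr^2\delta.\tag{10}$$

**Step 3: doing both takes many samples.** We use a Gaussian rotation argument in the style of [KO12]. Put
$$L=\lfloor r^2\delta/\alpha\rfloor\ge1,\qquad\phi=\frac\pi{4L},\qquad K=\frac1{(\delta\tan\phi)^2}\ge\frac{L^2}{\delta^2}\ge\frac{r^4}{4\alpha^2}.$$
Suppose that $n\le mK$. Draw the $n$ unlabeled points, and let $n_j$ count those with first coordinate $j$. Call $j$ *light* if $n_j\le K$. By Markov's inequality, each $j$ is light with probability at least $1/2$.

Let $G'$ be an independent copy of $G$. Define $G(\theta)_j=G_j\cos\theta+G'_j\sin\theta$ for light $j$, and $G(\theta)_j=G_j$ otherwise. Each $G(\theta)$ is a standard Gaussian vector independent of the unlabeled points.

Fix $\theta$, and generate labels as follows. If $j$ is not light, draw its labels directly using $u_j(G)$. If $j$ is light, start from $Y_j=\delta G(\theta+\phi)_j/\cos\phi$. For either choice of $\tilde G\in\{G(\theta),G(\theta+2\phi)\}$, the variable $Y_j$ equals $\delta\tilde G_j$ plus independent $N(0,1/K)$ noise.

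Add to $Y_j\mathbf 1\in\mathbb R^{n_j}$ an independent centered Gaussian vector with covariance $I-\mathbf 1\mathbf 1^\top/K$. This matrix is positive semidefinite because $n_j\le K$. Given $\tilde G$, the resulting entries are independent $N(\delta\tilde G_j,1)$ variables. If an entry has sign $\zeta$, give the corresponding point $(j,\sigma)$ a label with mean $\frac12+\sigma r\zeta$.

This single sample has the correct joint law with $G(\theta)$, and also with $G(\theta+2\phi)$. Running the learner on it and applying (10) twice gives
$$\mathbb E|\mu(G(\theta))-\mu(G(\theta+2\phi))|_1\le C\alpha.$$
Sum this over the $L$ steps from $0$ to $\pi/2$, and use the second bound in (10) at both ends:
$$\mathbb E|u(G(0))-u(G(\pi/2))|_1\le CL\alpha+Cr^2\delta\le Cr^2\delta.$$
On light coordinates the two endpoints are independent, so the left side is at least $cr\delta$. For small $r$ this is a contradiction. Hence $n>mK=\Omega(d/\alpha^3)$. ∎

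## D Proofs of Theorems 3 and 4

### D.1 The instance

Let $N=\lfloor e^d\rfloor$. The domain is $\{\pm1\}^N\cup\{\mathsf{lo},\mathsf{hi}\}$. The distribution $U$ gives mass $1/4$ to each reference point and spreads the rest uniformly. In this appendix, $\|\cdot\|$ is the norm of $L_2(U)$.

Let $b$ equal $1/2$ on the cube, $1/4$ at $\mathsf{lo}$ and $3/4$ at $\mathsf{hi}$. Let $\chi_i$ be the $i$th coordinate on the cube and 0 at the reference points. Put
$$\Lambda=\log(1/\alpha),\qquad\beta=\alpha\sqrt\Lambda,\qquad t=\frac1{200},\qquad r=\frac1{M^2\Lambda},\qquad\mathcal H=\{b+r\chi_i:i\in[N]\}.$$
Here $M$ is a large absolute constant. The constants $C$ do not depend on $M$, and $\alpha$ is small in terms of $M$.

Choose $k=2^J$ so that $s=r/\sqrt k$ lies in $[M^2\Lambda\beta,\,2M^2\Lambda\beta]$. Then
$$1\le J\le3\Lambda,\qquad s^2=\Theta(\Lambda^3\alpha^2),\qquad k=\Theta\big(1/(\Lambda^5\alpha^2)\big).\tag{11}$$

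We will use one observation twice. Suppose $P$ has marginal at least $U/2$, and its Bayes predictor is within $t$ of $b$ in $L_2(P)$. Then any $h$ with $\ell(h)\le\min_{\mathcal H}\ell+4\alpha$ is within $4t$ of $b$ in $L_2(P)$, and consequently
$$\mathrm{gap}(h)\ge1/3.\tag{12}$$

Fix a $4\alpha$-self-sufficient class $\mathcal H'\supseteq\mathcal H$. We measure the pointwise amplitude of a predictor by
$$A(p)=(|p-b|+t)^2-t^2.$$
This quantity is at least $2t|p-b|$, and it is 2-Lipschitz in $p\in[0,1]$.

### D.2 Approximate midpoints

**Lemma 3.** *For $g,g'\in\mathcal H'$, put*
$$z=\tfrac12(g+g'),\qquad W=\tfrac14(g-g')^2+(|z-b|-t/2)_+^2,\qquad\bar W=\mathbb E_UW.$$
*There are $p\in\mathcal H'$, a predictor $\bar p$ and an affine map $\psi$ such that*

- *(a) $|\bar p-z|\le C(W+\bar W)$ pointwise;*
- *(b) $A(\bar p)\le\frac12(A(g)+A(g'))+\bar W$ pointwise;*
- *(c) $\|p-\psi(\bar p)\|\le C\beta$, and $|\psi-\mathrm{id}|\le C\sqrt{\bar W}$ on $[0,1]$.*

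*Proof.* Let $\mathcal P$ be the set of distributions with marginal at least $U/2$ and with $|\mathbb E[y\mid x]-b(x)|\le t$ everywhere. It is convex and compact. Consider the game in which the maximizer chooses $P\in\mathcal P$, the minimizer chooses a distribution $\mu$ on $\mathcal H'$, and the payoff is
$$\mathbb E_{p\sim\mu}\ell_P(p)-\tfrac12(\ell_P(g)+\ell_P(g')).$$
The payoff is bilinear, and the loss vectors of $\mathcal H'$ form a compact set in finite dimension. So there is a saddle point $(P,\mu)$ with $\mu$ finitely supported. Every member of its support minimizes $\ell_P$ over $\mathcal H'$. In particular the value is at most 0, so $\mu$ has nonpositive payoff against every member of $\mathcal P$.

Let $\bar p$ and $v$ be the pointwise mean and variance of $\mu$, and let $e=\bar p-z$. Let $G(x)$ be the larger of the two payoffs at $x$ obtained from the label means $b(x)\pm t$. Expanding the squares gives
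$$G=v+e^2+2e(z-b)+2t|e|-\tfrac14(g-g')^2\ \ge\ v+t|e|-W.\tag{13}$$
For the inequality, put $o=(|z-b|-t/2)_+$, and use $2e(z-b)\ge-t|e|-2|e|o$ and $e^2-2|e|o\ge-o^2$.

For any point $x$, the maximizer may use the marginal $(U+\delta_x)/2$, with the maximizing label mean at every point. Therefore $G(x)+\mathbb E_UG\le0$. By (13),
$$G(x)\le\bar W-\mathbb E_Uv,\qquad t|e(x)|+\mathbb E_Uv\le W(x)+\bar W.$$
The second inequality proves (a), and averaging it over $U$ gives $\mathbb E_Uv\le2\bar W$. The first shows that, for both signs,
$$(\bar p-b\pm t)^2\le\tfrac12\big((|g-b|+t)^2+(|g'-b|+t)^2\big)+\bar W,$$
which proves (b).

For (c), let $h\in\mathcal H'$ be the predictor that self-sufficiency provides for $P$. Every $p$ in the support of $\mu$ is at least as accurate as $h$. By (12), $h$ and all these $p$ have gap at least $1/3$, and hence so does $\bar p$. Since the marginal of $P$ is at least $U/2$, Lemma 1 gives $\|p-\varphi_p(h)\|\le C\beta$. The map $\varphi_p$ depends linearly on $p$, so averaging gives $\|\bar p-\varphi_{\bar p}(h)\|\le C\beta$.

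Choose $p$ in the support with $\|p-\bar p\|^2\le2\bar W$, and let $\psi=\varphi_p\circ\varphi_{\bar p}^{-1}$. Its slope is $\mathrm{gap}(p)/\mathrm{gap}(\bar p)\le3$, so $\|p-\psi(\bar p)\|\le C\beta$. Finally, the affine map $\psi-\mathrm{id}$ has absolute value at most $\sqrt{8\bar W}$ at $\bar p(\mathsf{lo})$ and $\bar p(\mathsf{hi})$. These points are at least $1/3$ apart, which completes (c). ∎

### D.3 Iterating the midpoints

**Lemma 4.** *There is a finite family $(p_I)_{I\in F}$ in $\mathcal H'$ with the following properties.*

1. *The family has diameter at most $Cs$.*
2. *Each $p_I$ is within $Cr$ of $b$, and within $Cs$ of a function with values in $[1/8,7/8]$.*
3. *Any set of diameter at most $s/4$ contains $p_I$ for at most an $N^{-k/4}$ fraction of the indices.*

*Proof.* For a tuple $I$ of indices from $[N]$, let $L_I$ be the average of $r\chi_i$ over its entries. For $j=0,\dots,J$ we construct $F_j\subseteq[N]^{2^j}$, and predictors $p_I\in\mathcal H'$ for $I\in F_j$, such that:

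- (i) the vectors $v_I=(L_I,\ M(p_I-L_I))$ lie in a ball of radius $R_j$ in the Hilbert space $L_2(U)\oplus L_2(U)$;
- (ii) $\|(A(p_I)-\rho_j)_+\|\le\omega_j$;
- (iii) $F_j$ has density at least $\alpha^{3(2^j-1)}$.

At level 0, take $F_0=[N]$, $p_i=b+r\chi_i$, $R_0=\rho_0=r$ and $\omega_0=0$.

*One level.* Drop the subscript $j$, and assume for now that $\rho\le t^2$ and $R\le1$. By (i), the current family has diameter at most $4R$. By (ii),
$$|p_I-b|\le\rho/(2t)+w_I\le t/2+w_I,\qquad\text{where }w_I\ge0\text{ and }\|w_I\|\le C\omega.\tag{14}$$
For each ordered pair $I,I'\in F_j$, apply Lemma 3 to $p_I$ and $p_{I'}$. Assign the resulting $p$ to the concatenation $II'$. By (14),
$$(p_I-p_{I'})^2\le(\rho/t)|p_I-p_{I'}|+w_I+w_{I'},\qquad(|z-b|-t/2)_+\le\min\{1,\,w_I+w_{I'}\}.$$
It follows that
$$\bar W\le\|W\|\le C(\rho R+\omega),\qquad\sqrt{\bar W}\le C(R+\omega).$$
Part (a) of Lemma 3 gives $\|\bar p-z\|\le C(\rho R+\omega)$. Parts (b) and (c) show that (ii) holds at the next level with
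$$\rho_{j+1}=\rho_j+C(R_j+\omega_j),\qquad\omega_{j+1}=\omega_j+C\beta.\tag{15}$$

We now discard some pairs. Let $\bar v$ be the mean of the $v_I$. For a uniformly random pair,
$$\mathbb E\big\|\tfrac12(v_I+v_{I'})-\bar v\big\|^2\le R^2/2.$$
By Markov's inequality, this squared norm is at most $(1+1/\Lambda)R^2/2$ for at least a $1/(\Lambda+1)$ fraction of the pairs. Sort those pairs into at most $C/\alpha^2$ classes, by rounding $\psi(0)$ and $\psi(1)$ to multiples of $\alpha$. Let $F_{j+1}$ be the largest class. It contains at least an $\alpha^3$ fraction of all pairs, which proves (iii).

Fix one pair in this class, with midpoint $z_0$ and affine map $\psi_0$. For every pair in the class,
$$\|p-\psi_0(z)\|\le C(\rho R+\omega+\beta).$$
The slope of $\psi_0-\mathrm{id}$ has absolute value at most $C(R+\omega)$, and $\|z-z_0\|\le4R$. So $p-z$ is within $C((\rho+R)R+\omega+\beta)$ of the fixed function $\psi_0(z_0)-z_0$. Since
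$$v_{II'}=\tfrac12(v_I+v_{I'})+(0,\,M(p-z)),$$
property (i) holds at the next level with
$$R_{j+1}=\sqrt{\frac{1+1/\Lambda}2}\,R_j+CM\big((\rho_j+R_j)R_j+\omega_j+\beta\big).\tag{16}$$

*Solving the recursion.* For $j\le J$, (15) gives $\omega_j\le C\Lambda\beta\le Cs/M^2$. We claim that $R_j\le2e^6r2^{-j/2}$. Suppose this holds up to some $j<J$. Then (15) gives $\rho_i\le Cr$ for $i\le j+1$, so the assumptions $\rho\le t^2$ and $R\le1$ hold.

For $i\le j$ we also have $CM(\rho_i+R_i)\le C/(M\Lambda)$. For large $M$, (16) therefore gives
$$\sqrt2\,R_{i+1}\le(1+2/\Lambda)R_i+Cs/M.$$
Since $(1+2/\Lambda)^J\le e^6$ and $s2^{j/2}\le r$, we obtain
$$2^{(j+1)/2}R_{j+1}\le e^6(r+Cr/M)\le2e^6r.$$
This proves the claim. In particular, $R_J\le Cs$.

*The final family.* Take $F=F_J$. Properties 1 and 2 follow from (i) and (14). For property 3, suppose that $\|p_I-p_{I'}\|\le s/4$. By (i),
$$\|L_I-L_{I'}\|\le s/4+Cs/M<s/2.$$
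The $\chi_i$ are orthogonal, with squared norm $1/2$. If at least $k/2$ entries of $I'$ did not occur in $I$, we would have $\|L_I-L_{I'}\|^2\ge\frac12(r/k)^2(k/2)=s^2/4$. So at least half of the entries of $I'$ occur in $I$.

For fixed $I$, this leaves at most $2^kk^{k/2}N^{k/2}$ choices of $I'$. By (iii), they make up a fraction of $F$ that is at most
$$\Big(\frac{4k}{\alpha^6N}\Big)^{k/2}\le N^{-k/4},$$
where we used $d\ge C_0\log(1/\alpha)$. ∎

### D.4 Completing the proofs

*Proof of Theorem 3.* A ball of radius $\alpha$ has diameter at most $s/4$. By Lemma 4, covering $\mathcal H'$ takes at least $N^{k/4}$ such balls. Now apply (11). ∎

*Proof of Theorem 4.* Slack is nonincreasing in $\gamma$, so it suffices to treat $\gamma=\infty$. Take a learner that is fair against $\mathcal H'=\mathcal A_{\rm range}$, which is a compact class. For every $P$, Markov's inequality shows that with probability at least $1/2$ its output has both slack and excess loss at most $4\alpha$. Call this event *success*. The output lies in $\mathcal H'$, so $\mathcal H'$ is $4\alpha$-self-sufficient and Lemma 4 applies.

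Draw $I$ uniformly from $F$. Let $P_I$ have marginal $U$ and Bayes predictor $p_I$. By properties 1 and 2, a single function $q$ with values in $[1/8,7/8]$ is within $Cs$ of every $p_I$. The distribution $Q$ with marginal $U$ and Bayes predictor $q$ therefore satisfies $\mathrm{KL}(P_I\|Q)\le Cs^2$.

Under $P_I$, the predictor $p_I$ is an admissible alternative that is at least as accurate as $\hat h$. On success, (12) and Lemma 1 give $\|p_I-\varphi(\hat h)\|\le C\beta$ for an affine $\varphi$ with $|\varphi(0)|,|\varphi(1)|\le4$. Round these two values to multiples of $\alpha$. Then $\hat h$ determines at most $C/\alpha^2$ balls of radius $C\beta\le s/8$, and on success one of them contains $p_I$.

By property 3, this gives a list of at most $C\alpha^{-2}N^{-k/4}|F|$ indices that contains $I$ with probability at least $1/2$. Inequality (2) now yields $ns^2\ge ckd$. By (11),
$$n=\Omega\Big(\frac d{\alpha^4\log^8(1/\alpha)}\Big).\qquad∎$$
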